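# A SHORT PROOF OF THE MISCLUSTERING BOUND FOR SPECTRAL CLUSTERING IN HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A network with several types of nodes can be partitioned by computing one spectral embedding and clustering each type separately. Sengupta and Chen (2015) bounded the number of nodes that the regularized form of this method misclusters under a degree-corrected blockmodel. Their proof imports an eigenvector estimate that rests on a matrix concentration inequality, a Chernoff bound, and the Davis–Kahan theorem. We give a short, self-contained proof that uses none of these. One count of walks, adapted from Hsieh, Kothari, and Mohanty (2023), controls the noise in the links and in the degrees together. The rest is Markov's inequality and basic linear algebra. The setting is the original one: a full-rank model, a fixed number of types, a non-random regularizer, exact $K$-means, and a logarithmic lower bound on the regularized expected degrees. The original lower bounds on the eigenvalues and on the network size are not needed.

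*Key words and phrases:* Community detection, degree-corrected blockmodel, heterogeneous network, regularized spectral clustering, trace method.

## 1. Introduction

Network data often record relations among objects of different kinds. A medical database, for example, links patients, physicians, and hospitals. The kind, or *type*, of each node is observed, while its community has to be inferred. Links between types carry information about the communities, but two nodes can be compared meaningfully only when their types agree.

Sengupta and Chen (2015) developed a method for such *heterogeneous* networks. It computes the leading eigenvectors of the regularized Laplacian of the whole network, normalizes the rows, and runs $K$-means within each type. Their main result, Theorem 1 of that paper, bounds the number of misclustered nodes of each type under a heterogeneous form of the blockmodel of Karrer and Newman (2011).

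Their proof is brief because it quotes its probabilistic and spectral content from Qin and Rohe (2013). There, concentration of the Laplacian is obtained by the method of Oliveira (2009) and Chung and Radcliffe (2011). This method applies a Bernstein-type matrix inequality to the links and a separate Chernoff bound to the degrees. The matrix inequality depends in turn on Lieb's concavity theorem or the Golden–Thompson inequality. A form of the theorem of Davis and Kahan (1970) then gives the estimate for the eigenvectors.

Later work streamlined the eigenvector step (Lei and Rinaldo (2015); Luo, Han, and Zhang (2021)), which leaves concentration as the substantial part. Tropp (2016) gives an elementary bound on the expected norm of a general sum of independent matrices, by way of symmetrization and the matrix Khintchine inequality. Lu and Peng (2013) treat the Laplacian by the trace method of Füredi and Komlós (1981). Their bound is sharper, but it uses a delicate enumeration of walks and needs expected degrees much larger than $\log^4 N$, where $N$ is the number of nodes. The theorem of Sengupta and Chen allows regularized degrees of order $\log N$.

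We prove that theorem, in its original setting, from first principles. The bound contains a factor of $\log N$, so a crude count of walks is enough: it records only whether each step uses a new pair of nodes or an old one. This count comes from the work of Hsieh, Kothari, and Mohanty (2023, Lemma 2.6) on the hypergraph Moore bound. We apply it to Bernoulli noise scaled by expected degrees, and observe that it works whether the walker moves or stays in place. Moving gives the bound for the links, and staying gives the bound for the degrees. Thus one short computation replaces both concentration inequalities. The remaining deterministic arguments are known, and we prove them in full, with attribution.

Sections 2, 3, and 4 set out the notation, the model, and the algorithm. Section 5 states the theorem and compares it with the original. Section 6 is a brief discussion, and the Appendix contains the entire proof.

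## 2. Graph and Matrix Notation

We work with a simple undirected graph on $N\ge2$ nodes, with adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$. Given a non-random *regularizer* $\tau\ge0$, put

$$\mathbf D_\tau=\mathbf D+\tau\mathbf I,\qquad \mathbf L_\tau=\mathbf D_\tau^{-1/2}\mathbf A\mathbf D_\tau^{-1/2}. \tag{2.1}$$

If $\tau=0$ and a node is isolated, its entry in any negative power of $\mathbf D_\tau$ is taken to be zero.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A prime denotes transposition. A star on a matrix means that each non-zero row has been scaled to unit length.

## 3. Degree-Corrected Blockmodel for Heterogeneous Networks

Each node has one of $T$ types and lies in one of $K$ blocks. This divides the nodes into $r=TK$ non-empty *sub-blocks*. Let $\mathbf M$ be the $N$-by-$r$ indicator matrix of the sub-blocks, $\mathbf\Theta$ a diagonal matrix of positive degree parameters, and $\mathbf P$ a symmetric $r$-by-$r$ matrix. Write

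$$\mathcal A=(p_{ij})=\mathbf{\Theta MPM}'\mathbf\Theta. \tag{3.1}$$

Under the heterogeneous degree-corrected blockmodel (Het-DCBM), the entries $\mathbf A(i,j)$ with $i<j$ are independent Bernoulli variables with means $p_{ij}$, and $\mathbf A(i,i)=0$.

We keep two standing conventions of Qin and Rohe (2013), in whose framework the original theorem is set. All $p_{ij}$, including the diagonal ones, lie in $[0,1]$. The matrix $\mathbf P$ is non-singular, although we do not require it to be positive definite.

The population quantities are

$$d_i=\tau+\sum_jp_{ij},\qquad \mathcal D_\tau=\operatorname{diag}(d_1,\dots,d_N),\qquad \mathcal L_\tau=\mathcal D_\tau^{-1/2}\mathcal A\mathcal D_\tau^{-1/2},$$

and $\delta=\min_i\sum_jp_{ij}$. The matrix $\mathcal L_\tau$ has rank $r$. Let the columns of $\mathcal X_\tau$ be orthonormal eigenvectors for its $r$ non-zero eigenvalues, and let $\lambda$ be the smallest absolute value of these eigenvalues.

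## 4. Regularized Spectral Clustering

The procedure of Sengupta and Chen (2015) has three steps.

**Heterogeneous Regularized Spectral Clustering (Het-RSC)**

1. Order the eigenvalues of $\mathbf L_\tau$ by decreasing absolute value, breaking ties arbitrarily. Let the columns of $\mathbf X_\tau$ be orthonormal eigenvectors for the first $r$ of them.
2. Form $\mathbf X_\tau^*$.
3. Within each type, cluster the rows of $\mathbf X_\tau^*$ by $K$-means.

Let $\mathbf C(i,\cdot)$ be the centroid assigned to node $i$. As in the original analysis, $K$-means is solved exactly. That is, for each $t$ the centroids minimize

$$\sum_{i\in\text{type }t}\|\mathbf X_\tau^*(i,\cdot)-\mathbf C(i,\cdot)\|^2 \tag{4.1}$$

over all choices of $K$ centers and all assignments of the nodes of type $t$ to them.

## 5. Convergence of Heterogeneous Regularized Spectral Clustering

Sengupta and Chen (2015) take $T$ fixed and $N$ sufficiently large, and assume

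$$\text{(A1)}\ \ \delta+\tau>3\log(4N/\epsilon),\qquad\quad \text{(A2)}\ \ \lambda\ge8\sqrt{\frac{3K\log(4N/\epsilon)}{\delta+\tau}}.$$

They quote from Qin and Rohe (2013) that, with probability at least $1-\epsilon$,

$$\|\mathbf X_\tau-\mathcal X_\tau\mathbf O\|_F\le\frac{c_0}{\lambda}\sqrt{\frac{K\log(4N/\epsilon)}{\delta+\tau}} \tag{5.1}$$

for a constant $c_0$ and an orthogonal matrix $\mathbf O$, which they then use to define misclustering. Here (5.1) will be proved rather than quoted. We take the usual Procrustes rotation $\mathbf O=\mathbf R_1\mathbf R_2'$, where $\mathcal X_\tau'\mathbf X_\tau=\mathbf R_1\mathbf\Sigma\mathbf R_2'$ is a singular value decomposition.

**Definition 1** (Sengupta and Chen (2015))**.** A node $i$ of type $t$ is *misclustered* if some node $j$ of type $t$ satisfies

$$\|\mathbf C(i,\cdot)-\mathcal X_\tau^*(j,\cdot)\mathbf O\|<\|\mathbf C(i,\cdot)-\mathcal X_\tau^*(i,\cdot)\mathbf O\|. \tag{5.2}$$

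The set of these nodes is $\mathcal E_t$.

**Theorem 1.** *Apply Het-RSC to a network drawn from the Het-DCBM of Section 3. Let $\gamma_t$ be the smallest length of a row of type $t$ in $\mathbf X_\tau$ or $\mathcal X_\tau$. If $0<\epsilon<1$ and* (A1) *holds, then with probability at least $1-\epsilon$,*

$$\sum_{t=1}^T\gamma_t^2|\mathcal E_t|\ \le\ 8\|\mathbf X_\tau-\mathcal X_\tau\mathbf O\|_F^2\ \le\ 2^{13}e\,\frac{TK\log(4N/\epsilon)}{\lambda^2(\delta+\tau)}. \tag{5.3}$$

*On the same event, with $c_1=3\cdot2^{13}eT$,*

$$|\mathcal E_t|\le c_1\frac{K\log(N/\epsilon)}{\gamma_t^2\lambda^2(\delta+\tau)}\qquad\text{for } t=1,\dots,T, \tag{5.4}$$

*where the right side is read as $+\infty$ if $\gamma_t=0$.*

The Appendix gives the proof.

**Remark 1** (Relation to the original statement)**.** Inequality (5.4) is the conclusion of Theorem 1 of Sengupta and Chen (2015), obtained without (A2) and for every $N\ge2$. Their constant also absorbs the fixed number $T$, since they apply the homogeneous estimate to a model with $TK$ blocks.

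Our choice of $\mathbf O$ is not a restriction. The first inequality in (5.3) is deterministic and holds for every orthogonal matrix. Hence any other rotation satisfying (5.1) gives (5.4) with $c_1=24c_0^2$.

**Remark 2** (Clustering without normalization)**.** Suppose that $\mathbf\Theta=\mathbf I$, and that the stars are removed from the algorithm and from (5.2). Let $m_t$ be the size of the largest sub-block of type $t$. The rows of $\mathcal X_\tau$ of that type take $K$ values, at mutual distances at least $\sqrt{2/m_t}$. The argument leading to (A.7) below then gives (5.3) and (5.4) with $1/m_t$ in place of $\gamma_t^2$. For $\tau=0$, Sengupta and Chen state a secondary result, their Theorem 2, with the proof omitted and without the factor $m_t$. We make no claim about that form.

## 6. Discussion

The probability behind Theorem 1 reduces to one moment estimate, (A.1) below, followed by Markov's inequality. This estimate covers the links and the degrees. It also covers the bias that arises because $\mathbf A$ has zero diagonal while $\mathcal A$ need not. The count shows directly why regularization helps: a new step has total weight at most one for every $\tau$, while each possible old step has weight at most $1/(\delta+\tau)$.

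We have not tried to optimize the constant or to remove the logarithm. As in the original theorem, the bound involves the random quantities $\gamma_t$, and a regularizer chosen from the data is not covered.

## Appendix. Proof of Theorem 1

We drop the subscript $\tau$ from $\mathbf L$, $\mathcal L$, $\mathbf X$, and $\mathcal X$, and write $d=\delta+\tau=\min_i d_i$.

### Step 1. One count for the links and the degrees

Put $\xi_{ij}=\mathbf A(i,j)-p_{ij}$ for all $i,j$, and set

$$\mathbf W=\mathcal D_\tau^{-1/2}(\mathbf A-\mathcal A)\mathcal D_\tau^{-1/2},\qquad \mathbf V=\mathcal D_\tau^{-1}\mathbf D_\tau-\mathbf I.$$

We claim that for every positive integer $k$ with $k+1\le d$,

$$\max\{E\operatorname{tr}\mathbf W^{2k},\ E\operatorname{tr}\mathbf V^{2k}\}\le N\left(\frac{4(k+1)}{d}\right)^k. \tag{A.1}$$

The matrix $\mathbf W$ is similar to $(\xi_{ij}/d_i)$, and $\mathbf V$ is diagonal with entries $\sum_j\xi_{ij}/d_i$. Each trace is therefore a sum, over $i_1,j_1,\dots,j_{2k}$, of products

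$$\prod_{s=1}^{2k}\frac{\xi_{i_sj_s}}{d_{i_s}}.$$

For $\mathbf W$ the walker moves: $i_{s+1}=j_s$, with the constraint $j_{2k}=i_1$. For $\mathbf V$ it stays: $i_{s+1}=i_s$. In both cases $i_s$ is determined by $i_1,j_1,\dots,j_{s-1}$.

Call step $s$ *new* if $i_s\ne j_s$ and the unordered pair $\{i_s,j_s\}$ has not occurred earlier. Call it *old* otherwise. By independence, a product has mean zero unless the pair of every new step occurs again. In that case there are at most $k$ new steps. Since $|\xi_{ij}|\le1$, we then also have $\prod_s|\xi_{i_sj_s}|\le\prod_{s\text{ new}}\xi_{i_sj_s}^2$. By independence and $E\xi_{ij}^2\le p_{ij}$, the mean of the product is at most

$$\prod_{s\text{ new}}\frac{p_{i_sj_s}}{d_{i_s}}\ \prod_{s\text{ old}}\frac1d. \tag{A.2}$$

It suffices to sum these non-negative weights over all sequences with at most $k$ new steps, ignoring the constraint $j_{2k}=i_1$. Fix $i_1$ and the positions of the new steps, in one of at most $N4^k$ ways. Given the earlier steps, sum the factor of step $s$ over the admissible values of $j_s$.

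- A new step contributes at most $\sum_jp_{i_sj}/d_{i_s}\le1$.
- An old step contributes at most $(k+1)/d\le1$, because $j_s$ is either $i_s$ or its partner in one of at most $k$ earlier pairs.

At least $k$ steps are old. Summing over $j_{2k},\dots,j_1$, in that order, therefore gives at most $((k+1)/d)^k$. This proves (A.1).

Now take

$$\ell=\log(4N/\epsilon),\qquad k=\lceil\log(2N/\epsilon)\rceil,\qquad \eta=\sqrt{8e\ell/d}.$$

Since $\ell>2$ and $d>3\ell$, we have $k+1\le\ell+2\le2\ell<d$ and $\eta<3$. The right side of (A.1) is thus at most $Ne^{-k}\eta^{2k}$. A symmetric matrix $\mathbf Y$ satisfies $\|\mathbf Y\|^{2k}\le\operatorname{tr}\mathbf Y^{2k}$, so Markov's inequality gives

$$\|\mathbf W\|\le\eta\quad\text{and}\quad\|\mathbf V\|\le\eta \tag{A.3}$$

with probability at least $1-2Ne^{-k}\ge1-\epsilon$. The rest of the proof is deterministic, and takes place on this event.

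### Step 2. The eigenvectors

We first pass to the Laplacian, as in Oliveira (2009) and Chung and Radcliffe (2011). The diagonal matrix $\mathbf S=(\mathbf I+\mathbf V)^{1/2}$ satisfies $\mathbf{SLS}=\mathcal L+\mathbf W$. We have $\|\mathbf S\|\le2$ because $\eta<3$, and $\|\mathbf I-\mathbf S\|\le\eta$ because $|1-\sqrt x|\le|1-x|$ for $x\ge0$. Also $\|\mathbf L\|\le1$, since the symmetric matrix $\mathbf L$ has the same eigenvalues as $\mathbf D_\tau^{-1}\mathbf A$, which is non-negative with row sums at most one. Hence

$$\|\mathbf L-\mathcal L\|=\|\mathbf W+(\mathbf I-\mathbf S)\mathbf L+\mathbf{SL}(\mathbf I-\mathbf S)\|\le4\eta. \tag{A.4}$$

Next we use the low rank of $\mathcal L$. The idea goes back at least to McSherry (2001). The form below is the spectral norm case of an argument of Luo, Han, and Zhang (2021), and the resulting inequality is that of Lei and Rinaldo (2015, Lemma 5.1).

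Let $\mathbf Q=\mathbf I-\mathbf{XX}'$. If $N>r$, then $\|\mathbf{QL}\|$ is the $(r+1)$th largest absolute eigenvalue of $\mathbf L$. As $\mathcal L$ has rank $r$, the span of the first $r+1$ eigenvectors of $\mathbf L$ contains a unit vector $\mathbf v$ with $\mathcal L\mathbf v=0$. Thus $\|\mathbf{QL}\|\le\|\mathbf{Lv}\|\le4\eta$. If $N=r$, then $\mathbf Q=0$. In either case (A.4) gives $\|\mathbf Q\mathcal L\|\le8\eta$, so every column $\mathbf u$ of $\mathcal X$ satisfies

$$\lambda\|\mathbf{Qu}\|\le\|\mathbf Q\mathcal L\mathbf u\|\le8\eta. \tag{A.5}$$

The singular values $\sigma_1,\dots,\sigma_r$ of $\mathcal X'\mathbf X$ lie in $[0,1]$, and $\operatorname{tr}(\mathbf O'\mathcal X'\mathbf X)=\sum_a\sigma_a$ by the choice of $\mathbf O$. Therefore

$$\|\mathbf X-\mathcal X\mathbf O\|_F^2=2\sum_a(1-\sigma_a)\le2\sum_a(1-\sigma_a^2)=2\|\mathbf Q\mathcal X\|_F^2\le\frac{128\,r\eta^2}{\lambda^2}=2^{10}e\,\frac{r\ell}{\lambda^2d}. \tag{A.6}$$

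This is the second inequality in (5.3).

### Step 3. The misclustered nodes

This step condenses the population analysis of Qin and Rohe (2013) and Lei and Rinaldo (2015), together with the $K$-means comparison of Rohe, Chatterjee, and Yu (2011), which Sengupta and Chen (2015) applied type by type. It uses no property of $\mathbf O$ other than orthogonality.

The columns of $\mathcal D_\tau^{-1/2}\mathbf{\Theta M}$ have disjoint supports and span the range of $\mathcal L$. Scale them to unit length and call the result $\mathbf H$. The columns of $\mathbf H$ and of $\mathcal X\mathbf O$ are orthonormal bases of the same space, so $\mathcal X\mathbf O=\mathbf{HB}$ with $\mathbf B$ orthogonal. Each row of $\mathbf H$ has a single non-zero entry, which is positive. Hence $\mathbf y_i=\mathcal X^*(i,\cdot)\mathbf O$ is the row of $\mathbf B$ indexed by the sub-block of $i$. Within a type, the $\mathbf y_i$ thus take exactly $K$ values, any two of which are at distance $\sqrt2$.

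Fix $t$ with $\gamma_t>0$, and write $\mathbf x_i=\mathbf X^*(i,\cdot)$ and $\mathbf z_i=\mathbf C(i,\cdot)$. If $i$ and $j$ satisfy (5.2), then $\mathbf y_i\ne\mathbf y_j$, and the triangle inequality gives $\sqrt2<2\|\mathbf z_i-\mathbf y_i\|$. With sums over the nodes of type $t$, it follows that

$$|\mathcal E_t|\le2\sum_i\|\mathbf z_i-\mathbf y_i\|^2\le4\sum_i\|\mathbf z_i-\mathbf x_i\|^2+4\sum_i\|\mathbf x_i-\mathbf y_i\|^2\le8\sum_i\|\mathbf x_i-\mathbf y_i\|^2. \tag{A.7}$$

The last inequality holds because the $\mathbf y_i$ are a feasible choice in (4.1).

Finally, for $i$ of type $t$, the $i$th rows of $\mathbf X$ and $\mathcal X\mathbf O$ are $a_i\mathbf x_i$ and $b_i\mathbf y_i$ with $a_i,b_i\ge\gamma_t$. Since $\mathbf x_i$ and $\mathbf y_i$ are unit vectors,

$$\|a_i\mathbf x_i-b_i\mathbf y_i\|^2=(a_i-b_i)^2+a_ib_i\|\mathbf x_i-\mathbf y_i\|^2\ge\gamma_t^2\|\mathbf x_i-\mathbf y_i\|^2.$$

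Multiplying (A.7) by $\gamma_t^2$ and summing over $t$ gives the first inequality in (5.3), since types with $\gamma_t=0$ contribute nothing. As $N/\epsilon\ge2$, we have $\ell\le3\log(N/\epsilon)$, and (5.4) follows. ∎
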